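# ONE ALLOCATION POLICY FOR EVERY k IN THE CONSTRUCTION OF k-OUT-OF-n SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A component in which $x$ dollars is invested works with probability $P(x)$, and a system needs $k$ working components. Derman, Lieberman and Ross showed that when $\log(1-P)$ is convex, one way of spending $A$ dollars on $n$ components is optimal for every $k$. For an arbitrary nondecreasing, right-continuous $P$ with $P(0)=0$, we ask by what factor $A$ must be increased before one policy, possibly randomized, attains all the original optimal values at once.

In the nonsequential case the worst-case factor is exactly $1+1/2+\dots+1/n$. In the sequential case any factor above 8 suffices for every $n$, and any factor above 4 suffices when the number of attempts is unlimited. With unlimited attempts and $P$ eventually constant, $2A+O(\sqrt{A\log A})$ dollars suffice as $A\to\infty$, and no constant smaller than 2 serves for all such $P$.

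## 1. Introduction.

An attempt to build a component with an investment of $x$ dollars succeeds with probability $P(x)$. Throughout, $P$ is nondecreasing and right-continuous, and $P(0)=0$. A sequential policy sees the outcome of each attempt before choosing the next investment, while a nonsequential policy chooses all its investments in advance. Policies may randomize. A policy has *fortune* $A$ if it never spends more than $A$ in total.

Let $S$ be the number of successes. Let $V_{n,k}(A)$ be the supremum of $\Pr\{S\ge k\}$ over sequential policies with fortune $A$ and at most $n$ attempts. For an unlimited number of attempts the value is $V_{\infty,k}(A)=\sup_n V_{n,k}(A)$.

Derman, Lieberman and Ross [1] proved that investing $A/n$ at each stage is optimal when $\log(1-P)$ is convex. This policy makes no reference to $k$, so production can go ahead before the requirement is known. For other $P$ this property is lost. If $P(x)=\min(x,1)$, $A=1$ and $n=2$, then $k=1$ calls for one investment of 1, and $k=2$ calls for two investments of $1/2$.

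Our problem is to find the cost of not knowing $k$. Say that a policy *matches* $(n,A)$ if
$$\Pr\{S\ge k\}\ \ge\ V_{n,k}(A)\qquad\text{for every }k .$$
Its number of successes is then stochastically at least as large as that of every policy with $n$ attempts and fortune $A$. How large a fortune does a matching policy need?

In Section 2 we show that any fortune above $4A$ is enough when $n=\infty$. In Section 3 we show that any fortune above $8A$ is enough for finite $n$, with no additional attempts. Section 4 treats $n=\infty$ and eventually constant $P$, and shows that the sharp worst-case factor for large $A$ is 2. In Section 5 we find that nonsequential policies need, in the worst case, exactly the factor $1+1/2+\dots+1/n$. In Section 6 the fortune is unknown as well, and the factor 4 becomes exact. The exact sequential factor for arbitrary $P$ and known $A$ is left open.

The work on this model known to us takes $k$ as given. In particular, Storopoli [2] has recently solved the case $P(x)=\min(x,1)$ with $n=\infty$, and has shown that the policy conjectured in [1] can fail for finite $n$. Luby, Sinclair and Zuckerman [3] study the expected cost of one success, with $P$ known or unknown. Simultaneous optimization of many deterministic objectives, at a logarithmic loss, is studied in [4]. Our proofs borrow the doubling rule of online bidding [5] and the potential function of the weighted majority algorithm [6].

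## 2. The Case n = ∞.

Put $H(x)=-\log(1-P(x))\in[0,\infty]$. The *hazard* of a list of investments is the sum of their values of $H$.

Divide the run of a nonrandomized policy into rounds, round $r$ beginning after the $(r-1)$st success. At the start of a round the policy has a list $x_1,x_2,\dots$ that it will follow as long as it meets failures. Let $E_1,E_2,\dots$ be independent exponential variables with mean 1. Declare that round $r$ ends with a success at the first $j$ for which
$$H(x_1)+\dots+H(x_j)>E_r. \tag{1}$$
By lack of memory, each attempt has the correct conditional probability of success. We may therefore run different policies on the same sequence $E_1,E_2,\dots$.

Let $T_k$ be the money spent up to and including the $k$th success, with $T_k=\infty$ if there is none.

**Theorem 1:** For every $\delta>0$ there is a nonrandomized policy with unlimited attempts, depending only on $P$ and $\delta$, such that
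$$\Pr\{T_k\le 4A+\delta\}\ \ge\ V_{\infty,k}(A)\qquad\text{for all }k\text{ and }A.$$
When stopped before its spending exceeds $4A+\delta$, this policy matches $(\infty,A)$.

**Proof:** Suppose first that $P(x)/x$ is unbounded. For $j\ge1$ choose $y_j$ with $P(y_j)/y_j\ge 2^{j+1}/\delta$, and make $\lceil 1/P(y_j)\rceil$ attempts of size $y_j$. The total cost is at most $\delta$, and the success probabilities have an infinite sum. Thus $S=\infty$ with probability one.

Now suppose that $P(x)/x$ is bounded. Put
$$g(y)=-\log(1-V_{\infty,1}(y)),\qquad \delta_r=2^{-r-1}\delta .$$
By Lemma 1 below, for each $r\ge1$ and $j\ge0$ there is a finite list with hazard at least $g(2^j\delta_r)$ and cost at most $(2^j+2^{-j-1})\delta_r$. In round $r$ our policy goes through these lists in the order $j=0,1,2,\dots$.

Let $\pi$ be a nonrandomized policy with fortune $A$, run on the same exponential variables. Suppose that $\pi$ obtains $k$ successes, spending $Y_r$ in round $r$. Its investments in that round cost $Y_r$ and have hazard greater than $E_r$, so $g(Y_r)>E_r$.

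Our own round $r$ therefore ends no later than the first list $j$ with $2^j\delta_r\ge Y_r$. Its cost is at most
$$(2^{j+1}-1)\delta_r+\delta_r=2^{j+1}\delta_r\le 4Y_r+2\delta_r .$$
Summing over $r\le k$ gives $T_k\le4A+\delta$. Randomization cannot increase the optimal value for a single $k$, so taking the supremum over $\pi$ completes the proof. ∎

It remains to supply the lemma, which deals with attainment of the optimal values.

**Lemma 1:**

(a) For finite $n$, the value $V_{n,k}(A)$ is attained by a nonrandomized policy.

(b) Suppose that $P(x)\le\Lambda x$ for all $x$. Given $k$, $A$ and $\gamma>0$, some nonrandomized policy with fortune $A+\gamma$ and a bounded number of attempts has $\Pr\{S\ge k\}\ge V_{\infty,k}(A)$.

**Proof:** (a) The value $V_{n,k}(A)$ is the supremum over $0\le x\le A$ of
$$P(x)V_{n-1,k-1}(A-x)+(1-P(x))V_{n-1,k}(A-x).$$
The function $P$ is upper semicontinuous, and $V_{n-1,k-1}\ge V_{n-1,k}$. If the values for $n-1$ are upper semicontinuous, the displayed expression is therefore upper semicontinuous in $(x,A)$. Its supremum is then attained and is upper semicontinuous in $A$. The result follows by induction.

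(b) Write $V=V_{\infty,k}(A)$. If $P(x_0)=0$ for some $x_0>0$, then at most $A/x_0$ attempts are of any use, and (a) applies. Otherwise $q=P(\gamma/k)^k>0$.

If $V<1$, choose $n$ so large that $v=V_{n,k}(A)$ satisfies $v+(1-v)q\ge V$. Follow an optimal $n$-stage policy by $k$ attempts of size $\gamma/k$.

If $V=1$, it suffices to show that $P(A/k)=1$. If this were false, there would be a $y>A/k$ with $P(y)<1$. On $[0,y]$ we would have $H(x)\le\lambda x$, where $\lambda=\Lambda/(1-P(y))$. Under any policy with fortune $A$, the attempts of size at most $y$ have total hazard at most $\lambda A$, so they all fail with probability at least $e^{-\lambda A}$. Fewer than $k$ attempts exceed $y$. Hence $V\le1-e^{-\lambda A}$, a contradiction. ∎

## 3. The General Case.

The policy of Theorem 1 uses attempts freely. We now show that doubling the fortune restores the limit of $n$ attempts.

**Proposition 1:** Let $n$ be finite, $B>0$ and $\beta=B/n$. Suppose that $P(\beta)<1$, and put
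$$Q(x)=\frac{\max\{P(x)-P(\beta),\,0\}}{1-P(\beta)} .$$
Suppose that, with $Q$ in place of $P$, some policy $\sigma$ with fortune $B$ and unlimited attempts matches $(n,A)$. Then, for $P$, some policy with fortune $2B$ and $n$ attempts matches $(n,A)$.

**Proof:** Since $Q$ vanishes on $[0,\beta]$, we may suppose that $\sigma$ invests only amounts above $\beta$. It then makes at most $n$ attempts.

For $x\ge\beta$ we have $P(x)=Q(x)+(1-Q(x))P(\beta)$. We may thus regard an attempt as succeeding *outright* with probability $Q(x)$ and, failing that, as being *rescued* with probability $P(\beta)$. A policy can produce this distinction itself, by labelling an observed success as outright with probability $Q(x)/P(x)$.

Follow $\sigma$, reporting only the outright successes to it. Then invest $\beta$ in each of the remaining attempts. The total cost is at most $B+n\beta=2B$.

Let the rescues be decided by independent indicators $Y_1,Y_2,\dots$ of mean $P(\beta)$, used in order by the attempts that do not succeed outright. If $M$ attempts succeed outright, the total number of successes is
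$$\phi_Y(M)=M+Y_1+\dots+Y_{n-M}.$$
The function $\phi_Y$ is nondecreasing. Under our policy $M$ is independent of $Y$, and has the distribution of $S$ under $\sigma$ and $Q$.

Now let $\pi$ be any policy with fortune $A$, padded with zero investments so that it makes exactly $n$ attempts. Realize it in the same way. An attempt of size $x<\beta$ never succeeds outright. It uses the next $Y_i$, and if $Y_i=1$ it succeeds with probability $P(x)/P(\beta)$. The number of successes of $\pi$ is then at most $\phi_Y(M')$, where $M'$ counts its outright successes.

Given $Y$, the policy $\pi$ is a randomized policy for $Q$ with $n$ attempts and fortune $A$. By the hypothesis on $\sigma$,
$$\Pr\{M'\ge j\mid Y\}\le\Pr\{M\ge j\}\qquad\text{for every }j .$$
Apply the nondecreasing function $\phi_Y$ and average over $Y$. ∎

**Theorem 2:** For every $P$, finite $n$, $A$ and $\delta>0$, some sequential policy with $n$ attempts and fortune $8A+\delta$ matches $(n,A)$.

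**Proof:** Put $B=4A+\delta/2$. If $P(B/n)=1$, invest $B/n$ at every stage. Otherwise apply Theorem 1 to $Q$, and then apply Proposition 1. ∎

## 4. The Sequential Case with a Large Fortune.

Running $N$ policies one after another does as well as each of them, at $N$ times the cost. When the individual investments are small, about twice the cost is enough.

**Proposition 2:** Let $\pi_1,\dots,\pi_N$ be nonrandomized policies with fortune $A$. Suppose that each makes a bounded number of attempts and never invests more than $c$ in one attempt. Put $L=c\log N$. Then there is a policy with unlimited attempts and fortune
$$B=2\left(A+\sqrt{AL}+L\right)$$
whose number of successes is stochastically at least as large as that of every $\pi_i$.

**Proof:** We may assume that $N\ge2$ and $P(c)>0$. Fix $0<\theta<1$, put $\eta=4\theta/c$, and define on $\mathbb R^N$ the increasing function
$$G(z)=-\frac{2}{(1-\theta)\eta}\,\log\Big(\frac1N\sum_{i=1}^N e^{-\eta z_i}\Big).$$
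We have $G(0)=0$. If some $z_i\le A$, then
$$G(z)\le\frac{2A+L/2}{1-\theta}+\frac{L}{2\theta}.$$
Choose $\theta$ to minimize the right side. The minimum is $2A+L+\sqrt{4AL+L^2}$, and so
$$G(z)\le B\qquad\text{whenever }\min_i z_i\le A. \tag{2}$$

Call a set $M\subset\{1,\dots,N\}$ *heavy at* $z$ if it contributes at least half of $\sum_i e^{-\eta z_i}$. Of any set and its complement, at least one is heavy. Since
$$-\log\frac{1+e^{-t}}2=\frac t2-\log\cosh\frac t2\ \ge\ \frac t2-\frac{t^2}8,$$
a set $M$ that is heavy at $z$ satisfies
$$G(z+u1_M)\ \ge\ G(z)+u\qquad(0\le u\le c), \tag{3}$$
where $1_M$ is its indicator vector.

Extend each $\pi_i$ by having it invest $c$ repeatedly after it would have stopped. Omit from its lists and its accounts all attempts with $P(x)=0$. Run the extended policies by rule (1). Let $T^i_r$ be the money spent by $\pi_i$ through round $r$, with $T_0^i=0$.

Consider round $r$, given $E_1,\dots,E_{r-1}$. The list of $\pi_i$ partitions $[0,\infty)$ into consecutive intervals $[a,b)$. An investment $x$ gives an interval of length $H(x)$, to which we assign the *price* $x\in(0,c]$. The partition ends if it reaches an infinite interval, and only finitely many of its intervals meet any bounded set.

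Put $z_i=T^i_{r-1}$. Let $Z_i(e)$ be $z_i$ plus the prices of all intervals of the $i$th partition whose left endpoints are at most $e$. Then $Z_i(E_r)=T^i_r$.

Lemma 2 below provides a list $x_1,x_2,\dots$ of infinite total hazard, and numbers $b_j\le H(x_1)+\dots+H(x_j)$ with $b_0=0$, such that for every $j$
$$G(z)+x_1+\dots+x_j\ \le\ G(Z(b_{j-1})). \tag{4}$$
Our policy uses this list in round $r$. If the round ends at attempt $j$, then $E_r\ge b_{j-1}$, and so the round costs at most $G(Z(E_r))-G(z)$. Summing over rounds gives
$$T_k\le G(T_k^1,\dots,T_k^N)\qquad\text{for every }k.$$
By (2), $T_k\le B$ whenever one of the original policies obtains $k$ successes. We stop our policy before its spending exceeds $B$.

Finally, the policy can be carried out from its own observations. Its list in round $r$ depends only on $E_1,\dots,E_{r-1}$. When a round ends, it draws that round's variable from the exponential distribution conditioned on the outcome observed in (1). ∎

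The list in (4) comes from the following lemma. Its proof combines shortest-path labelling, in the manner of Dijkstra, with the majority property (3).

**Lemma 2:** Let the $N$ priced partitions, $z$ and $Z$ be as above. Consider sequences $I_1,I_2,\dots$ of their intervals, with prices $x_1,x_2,\dots$ and right endpoints $b_1,b_2,\dots$, and put $b_0=0$. Call such a sequence a *chain* if, for every $j$, the interval $I_j$ contains $b_{j-1}$ and (4) holds. Then there is a chain whose endpoints reach or tend to $\infty$.

In any chain $b_j-b_{j-1}\le H(x_j)$, so this gives the list required above.

**Proof:** Intervals from different partitions are regarded as distinct, and $x(I)$ denotes the price of $I$. The *reach* of a finite chain is its last endpoint. Its *value* is $G(z)$ plus its total price.

We construct chains $\Gamma_m$ with reach $e_m$ and value $d_m$. The first is the empty chain, with $e_0=0$ and $d_0=G(z)$. If $e_m<\infty$, step $m$ is as follows.

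1. Call the $N$ intervals that contain $e_m$ *current*.
2. Mark every unmarked current interval $I$ for which $d_m+x(I)\le G(Z(e_m))$. Attach to it the chain consisting of $\Gamma_m$ followed by $I$, whose value is $\ell(I)=d_m+x(I)$. Marks and attached chains are never changed.
3. Let $M_m$ be the set of $i$ whose current interval is marked. Among these intervals choose one with the least $\ell(I)$, and let $\Gamma_{m+1}$ be its attached chain.

We must show that $M_m$ is never empty. As long as the construction continues, $e_{m+1}>e_m$ and
$$0\le d_{m+1}-d_m\le c. \tag{5}$$
For the lower bound, an interval marked at step $m$ has $\ell(I)>d_m$. A current interval that was marked earlier was also a candidate at step $m-1$, and so has $\ell(I)\ge d_m$. For the upper bound, $\ell(I)=d_l+x(I)$ for some $l\le m$.

Define
$$K^0=z,\qquad K^{m+1}=K^m+(d_{m+1}-d_m)1_{M_m},$$
and charge the increase in coordinate $i$ to the current interval of partition $i$. An unmarked interval is never charged. An interval $I$ marked at step $l$ is charged at consecutive steps $l,\dots,l'$, for a total of
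$$d_{l'+1}-d_l\le\ell(I)-d_l=x(I).$$
Consequently, after the marking in step $m$,
$$Z_i(e_m)\ge K^m_i\ \text{ for all }i,\qquad Z_i(e_m)\ge K_i^m+x(J_i)\ \text{ for }i\notin M_m, \tag{6}$$
where $J_i$ is the current interval of partition $i$.

We show by induction that $d_m\le G(K^m)$ and that $M_m$ is heavy at $K^m$. The inequality holds for $m=0$. Assume it for $m$, and suppose that the complement $U$ of $M_m$ is heavy at $K^m$. Let $u$ be the least of the prices $x(J_i)$, $i\in U$. By (6) and (3),
$$G(Z(e_m))\ \ge\ G(K^m+u1_U)\ \ge\ G(K^m)+u\ \ge\ d_m+u .$$
The interval with price $u$ would then have been marked, a contradiction. Hence $M_m$ is heavy, and in particular is nonempty. Now (3) and (5) give
$$G(K^{m+1})\ge G(K^m)+d_{m+1}-d_m\ge d_{m+1},$$
which completes the induction.

If some $e_m$ is infinite, we are done. Otherwise there are infinitely many finite chains. Each has at most $N$ extensions by one interval, so König's lemma gives an infinite chain. Its endpoints increase strictly, and they tend to infinity because a bounded set contains only finitely many endpoints. ∎

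**Theorem 3:** Suppose that $P$ is constant on $[c,\infty)$ for some $c>0$. Then, as $A\to\infty$ with $P$ fixed, $(\infty,A)$ is matched by a policy with unlimited attempts and fortune
$$2A+O\big(\sqrt{A\log A}\big).$$

**Proof:** If $P(x)/x$ is unbounded, use the first paragraph of the proof of Theorem 1. Suppose then that $P(x)\le\Lambda x$, with $\Lambda\ge1$, and write $V_k=V_{\infty,k}(A)$. No policy needs to invest more than $c$ in one attempt.

We claim that for large $A$ there are nonrandomized policies $\pi_k$, each with fortune $A+2$ and a bounded number of attempts, such that
$$\Pr\nolimits_{\pi_k}\{S\ge k\}\ \ge\ \begin{cases}V_k,& k\le A^3,\\ k^2V_k,& k>A^3.\end{cases} \tag{7}$$
For $k\le A^3$ this is Lemma 1(b).

For $k>A^3$, take a nonrandomized policy $\pi$ with fortune $A$, a bounded number of attempts, and $\Pr_\pi\{S\ge k\}\ge V_k/2$. Call an attempt *small* if its size is at most $1/(2\Lambda)$. At most $2\Lambda A$ attempts are not small. Put an attempt in *block* $j$ if the money spent before it lies in $[j,j+1)$. There are at most $A+1$ blocks, and the small attempts of one block cost at most 2.

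If $S\ge k$, some block contains at least $s=(k-2\Lambda A)/(A+1)$ small successes. Hence there is a fixed $j$ such that, with probability at least $V_k/(2A+2)$, we have $S\ge k$ and block $j$ contains at least $s$ small successes.

Let $\pi_k$ imitate $\pi$, except that it makes each small attempt of block $j$ twice and reports a success if either copy works. This costs at most 2 more dollars. Consider such an attempt, with success probability $p\le1/2$. The probability of a reported success is multiplied by $2-p\ge3/2$, and that of a reported failure by $1-p\ge e^{-2p}$. These values of $p$ sum to at most $2\Lambda$. Comparing the probabilities of each sequence of reported outcomes, we obtain
$$\Pr\nolimits_{\pi_k}\{S\ge k\}\ \ge\ \frac{(3/2)^s\,e^{-4\Lambda}}{2A+2}\,V_k .$$
When $A$ is large, $s\ge\sqrt k$ for all $k>A^3$, and the coefficient of $V_k$ is at least $k^2$. This proves (7).

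Draw a random integer $\kappa>A^3$ with $\Pr\{\kappa=k\}\ge k^{-2}$ for every $k>A^3$. Apply Proposition 2, with $A+2$ in place of $A$, to $\pi_\kappa$ together with the policies $\pi_k$, $k\le A^3$. By (7), the resulting policy has $\Pr\{S\ge k\}\ge V_k$ for every $k$. Since $L\le c\log(A^3+1)$, its fortune is as stated. ∎

The constant 2 is already needed when the response is exponential and a working component can also be bought for one dollar.

**Theorem 4:** Let $P(x)=1-e^{-\lambda x}$ for $x<1$ and $P(x)=1$ for $x\ge1$, where $\lambda>0$. Let $A$ and $n$ be positive integers with $n\ge2A$. Every policy that matches $(n,A)$, however many attempts it makes, has fortune
$$B\ \ge\ 2A-\frac{A(2A-1)}{n}-\frac{n\log2}{\lambda}.$$
In particular, if $\lambda=m^2$ for an integer $m\ge2$, then matching $(\infty,A)$ requires $B\ge(2-3/m)A$ for every positive integer $A$.

**Proof:** We may assume that $B<2A$. Fix the policy's own randomization, and consider the run in which every investment below 1 fails. Let $X$ be the sum of those investments, and let $M$ be the number of other investments. This run has conditional probability $e^{-\lambda X}>0$, and on it $S=M\le B<2A$.

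Since $V_{n,A}(A)=1$, we must have $M\ge A$ almost surely. Hence $X\le B-A$, and
$$\Pr\{S<2A\}\ge e^{-\lambda(B-A)}.$$
Equal allocation of $A$ dollars gives $S<2A$ only if at least $n-2A+1$ attempts fail. Therefore
$$1-V_{n,2A}(A)\le2^n\exp\{-\lambda A(n-2A+1)/n\}.$$
Comparing the two bounds proves the first assertion. For the second, take $n=mA$. ∎

**Remarks:**

(i) Suppose only that $H(x)=O(x)$ as $x\to\infty$. Then a fortune of $(2+o(1))A$ still matches $(\infty,A)$. To see this, let $\lambda=\sup_{x\ge1}H(x)/x$, fix $0<\varepsilon<1$, and choose $y\ge1$ with $H(y)/y\ge\lambda/(1+\varepsilon)$. An investment $x>y/\varepsilon$ can be replaced by $\lceil(1+\varepsilon)x/y\rceil$ investments of $y$. These have hazard at least $H(x)$ and cost at most $(1+2\varepsilon)x$. Now apply Theorem 3 to $P(\min(x,y/\varepsilon))$ and $(1+2\varepsilon)A$.

(ii) Let $n$ be finite and $P$ be constant on $[c,\infty)$. Apply Proposition 2 to the $n$ optimal policies for $Q$, and then apply Proposition 1. This matches $(n,A)$ with $n$ attempts and fortune $4(A+\sqrt{AL}+L)$, where $L=c\log n$.

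(iii) Let $\rho_n$ be the infimum of the factors that suffice for all $P$ and $A$ when the matching policy is allowed $n$ attempts. Theorem 4 with $A=1$ and $\lambda\to\infty$, together with Theorems 1 and 2, gives
$$2-1/n\le\rho_n\le8,\qquad 2\le\rho_\infty\le4 .$$
We have not determined whether the lower bounds are exact.

(iv) Online algorithms can be combined by randomization with an *expected* cost close to that of the best one [7]. Such a bound does not give stochastic dominance. Theorem 4 shows that dominance can force a factor arbitrarily close to 2.

## 5. The Non-Sequential Case.

Without knowledge of the outcomes, no constant factor is enough. Put $s_n=1+1/2+\dots+1/n$.

**Theorem 5:** Let $n$ be finite and $A>0$.

(a) For every $P$, the nonsequential allocation $(A,A/2,\dots,A/n)$ matches $(n,A)$.

(b) There is a $P$ for which no nonsequential policy with fortune less than $s_nA$ matches $(n,A)$, even if it randomizes and builds more than $n$ components.

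**Proof:** (a) Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and let component $j$ work when $U_j\le P(A/j)$. We realize a sequential policy $\pi$, with fortune $A$ and $n$ attempts, on the same variables. When $\pi$ invests $x$, assign to that attempt the largest unused index $j$ with $A/j\ge x$, and let it succeed when $U_j\le P(x)$. Each success of $\pi$ then corresponds to a distinct working component.

It remains to show that an index is always available. Suppose that none is available for some attempt. Let $m$ be the smallest unused index, which exists because fewer than $n$ attempts have been assigned. The present investment exceeds $A/m$. So did each of the investments assigned to $1,\dots,m-1$, since $m$ was unused when they were made. These $m$ investments total more than $A$, a contradiction.

(b) By scaling, take $A=1$. Define
$$a_{n+1}=0,\qquad a_j=n^2a_{j+1}+2\log n+1\quad(1\le j\le n).$$
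Let $H(x)=0$ for $x<1/n$. For $x\ge 1/n$, let $H(x)=a_j$, where $j$ is the least index with $x\ge1/j$. Making $k$ investments of $1/k$ shows that $1-V_{n,k}(1)\le ke^{-a_k}$.

An allocation that costs less than $s_n$ has, for some $k\le n$, fewer than $k$ investments of size at least $1/k$. For a randomized policy, this happens for some fixed $k$ with probability at least $1/n$. The allocation has at most $n^2$ investments of size at least $1/n$, so its investments below $1/k$ have total hazard at most $n^2a_{k+1}$. If they all fail, then $S<k$. Hence
$$\Pr\{S<k\}\ \ge\ \frac1n\,e^{-n^2a_{k+1}}\ =\ n\,e^{1-a_k}\ >\ 1-V_{n,k}(1).\qquad ∎$$

**Remark:** The allocation in (a) does not depend on $P$. Among policies with that property, sequential information saves nothing. The argument is close to the logarithmic lower bound of [3].

Suppose that one policy matches $(n,1)$ for every $P$. Let $N_j$ count its investments of size at least $1/j$ on the run in which all attempts fail. Take $P(x)=\varepsilon$ for $x\ge1/j$ and $P(x)=0$ otherwise. Matching at $k=1$ requires $\varepsilon\,\mathbb E N_j\ge1-(1-\varepsilon)^j$, and letting $\varepsilon\to0$ gives $\mathbb E N_j\ge j$. The fortune is therefore at least
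$$\sum_{j<n}\Big(\frac1j-\frac1{j+1}\Big)\mathbb E N_j+\frac{\mathbb E N_n}{n}\ \ge\ s_n .$$
A bounded factor thus requires both knowledge of $P$ and observation of the outcomes.

## 6. A Related Problem.

Suppose that the builder knows neither $k$ nor the point at which funds will be cut off, and that attempts are unlimited. Theorem 1 still applies, because its policy does not depend on $A$. For this problem its constant is exact, even for $k=1$.

**Proposition 3:** Let $P(x)=1-\exp(1-e^x)$. If a policy, randomized or not, satisfies $\Pr\{T_1\le CA\}\ge P(A)$ for all large $A$, then $C\ge4$.

**Proof:** Suppose that $C<4$, and choose $0<\theta<1$ and $C'$ with $C/\theta<C'<4$. Let $x_1,x_2,\dots$ be the possibly random list used in the first round. For an integer $A$, let $F_A$ be the event that every $x_j$ with $x_1+\dots+x_j\le CA$ is at most $\theta A$.

Since $H(x)=e^x-1\le xe^x$, on $F_A$ these investments have total hazard at most $CAe^{\theta A}$. Hence, for large $A$,
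$$\Pr(F_A)\exp(-CAe^{\theta A})\le\Pr\{T_1>CA\}\le\exp(1-e^A).$$
It follows that $\sum_A\Pr(F_A)<\infty$. By the Borel–Cantelli lemma there is a list for which only finitely many $F_A$ occur. Taking $A=\lceil y/\theta\rceil$, we see that for every large $y$ this list makes an investment above $y$ within a total outlay of $C'y$.

The rest is the standard lower bound for online bidding [5]. Let $y_1<y_2<\cdots$ be the successive record values of the list, which tend to infinity, and put $t_j=y_1+\dots+y_j$. For large $j$,
$$t_{j+1}\le C'y_j=C'(t_j-t_{j-1})\le\frac{C'}4\,\frac{t_j^2}{t_{j-1}} .$$
Thus $t_{j+1}/t_j\to0$, which is impossible because $t_j$ is increasing. ∎

## REFERENCES

[1] C. Derman, G. J. Lieberman and S. M. Ross, "Optimal allocations in the construction of k-out-of-n reliability systems," *Management Science* 21 (1974), 241–250.

[2] J. Storopoli, "Sharp tail bounds for adapted sums in terms of their compensators," arXiv:2612.33035 (2026).

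[3] M. Luby, A. Sinclair and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters* 47 (1993), 173–180.

[4] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica* 44 (2006), 301–323.

[5] M. Chrobak, C. Kenyon, J. Noga and N. E. Young, "Incremental medians via online bidding," *Algorithmica* 50 (2008), 455–478.

[6] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation* 108 (1994), 212–261.

[7] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning* 39 (2000), 35–58.
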